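# The loss of power due to conditioning in tests based on the partial copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder it is to detect dependence between two real random variables $Y$ and $Z$ when a $d$-dimensional variable $X$ has to be controlled for. The conditional copula is assumed not to vary with $X$ and to have a density of smoothness $m$. The conditional margins are unknown and have smoothness $s$ in $X$. If they were known, the partial copula transform would give the separation rate $n^{-m/(2m+1)}$ of an ordinary test of independence. We find the minimax exponent with unknown margins for all $m$, $s$ and $d$, taking $X$ to be uniform when $1<s<d/4$. The exponent has five regimes, and it equals the ordinary one if and only if $d/s\le\min(2m-1,\,4+4/m)$. Three of the regimes are due to an effect which seems to be new in this problem. Uncertainty about the margins displaces the fine structure of the copula by different amounts at different values of $X$, and no test can fully undo the displacement. In particular, for $m\le1/2$ conditioning costs a power of $n$ however large $s$ is.

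## 1 Introduction

Suppose we have $n$ independent copies of $(X,Y,Z)$, with $Y$ and $Z$ real, and wish to test whether $Y$ and $Z$ are conditionally independent given $X$. Let $F(y|x)$ and $G(z|x)$ be the conditional distribution functions, assumed continuous, and put
$$U=F(Y|X),\qquad V=G(Z|X).$$
The distribution of $(U,V)$ is the partial copula. Bergsma (2011) proposed to estimate $F$ and $G$ and to apply a test of independence to the estimated pairs $(\hat U_i,\hat V_i)$. The method is aimed at alternatives whose conditional copula changes little with $X$. He asked how much power is lost relative to an unconditional test, and studied this by simulation.

His Theorem 1 asserts that any polynomial rate of estimation makes the effect of the margins negligible. This is too optimistic. Let $X,Y,Z$ be independent and uniform on $[0,1]$, and estimate both margins by $y+n^{-1/5}\,\mathrm{sign}(x-\frac12)\,y(1-y)$. Then $\hat U$ and $\hat V$ have covariance $n^{-2/5}/36$, which dominates the sampling error. There remains the question of which part of the loss is caused by the method and which part is unavoidable.

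We answer this question for a constant conditional copula. There are two obstacles besides sampling error.

Firstly, undetectable fluctuations common to the two margins can imitate dependence. This is familiar from the estimation of a conditional covariance.

Secondly, conditional ranks can be estimated only to within about $n^{-s/(2s+d)}$. Consider a copula density which oscillates with amplitude $\delta$ on a scale $1/K$. With known margins it is detectable once $n\delta^2$ is of larger order than $K$. If $1/K$ is below the error of the ranks, the pattern is shifted differently in different parts of the covariate space, and it cancels when the observations are pooled. We show that for every test the required value of $n\delta^2$ then jumps to at least $K^{1+d/(2s)}$, up to a factor $n^{o(1)}$. Beyond this point an optimal test either compares the conditional ranks of neighbouring observations, or searches for the margins which bring the pattern into alignment.

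Section 2 states the result and constructs the tests. Section 3 proves that they cannot be improved, and Section 4 lists some remaining questions.

The closest earlier work on the partial copula gives sufficient conditions for ignoring the margins. Gijbels, Omelka and Veraverbeke (2015) studied estimation of a constant conditional copula. For scalar $X$, Portier and Segers (2018) showed that the empirical copula can behave as if the margins were known. Petersen and Hansen (2021) obtained valid tests based on finitely many correlations when the product of the two estimation errors is $o(n^{-1/2})$. A recent preprint on kernel score tests (arXiv:2612.49954) gives conditions on prediction errors under which the separation rate for known nuisance functions is retained. These results do not say what is achievable when their conditions fail.

Shah and Peters (2020) showed that some restriction on the null hypothesis is necessary. For scalar $X$ and a joint conditional law which is Lipschitz in $x$, Neykov, Balakrishnan and Wasserman (2021) found the rate $n^{-2m/(5m+2)}$; see also Kim et al. (2022). Their alternatives have a dependence which may change with $x$. They expected the partial copula approach to be suboptimal, because it estimates the margins. For our alternatives, estimating the margins does lead to optimal tests.

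For unconditional testing see Ingster and Suslina (2003) and Berrett, Kontoyiannis and Samworth (2021). The exponent belonging to the first obstacle, and the estimators which attain it, go back to Robins et al. (2008, 2009); see also Shen et al. (2020). The second obstacle resembles multireference alignment, in which a signal is observed under unknown shifts (Perry et al., 2019). Here the shifts form a smooth field which is partly revealed by the data. To handle it we borrow the method of local nondeterminism from the theory of local times (Berman, 1973; Pitt, 1978).

## 2 An optimal approach to testing with unknown margins

Section 2.1 gives the model and the main theorem. Section 2.2 describes the effect of estimating the margins, and Section 2.3 gives the tests.

### 2.1 A class of alternatives and its separation rate

The $C^s$ norm of a function is the largest of the supremum norms of its derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of these. Fix $m,s>0$, $d\ge1$ and $L>1$, and write
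$$\kappa=d/s,\qquad D=\max(d,\kappa).$$
Fix also an integer $J\ge4m+4\kappa+4/\kappa+s+9$. We suppose that $(X,Y,Z)\in[0,1]^{d+2}$ has density
$$p(x)\,f(y|x)\,g(z|x)\,c\big(F(y|x),G(z|x)\big),$$
where $p,f,g,c$ are unknown and satisfy the following conditions.

**A1:** $1/L\le p\le L$. If $1<s<d/4$, which requires $d\ge5$, then $p=1$.

**A2:** $f$ and $g$ belong to the class $\mathcal F$ of conditional densities with $f\ge1/L$ and $\|\partial_y^jf(y|\cdot)\|_{C^s}\le L$ for all $y$ and $0\le j\le J$.

**A3:** $c$ is a copula density with $\|c\|_{C^m}\le L$.

Put $\xi=c-1$. Conditional independence means $\xi=0$, and $\|\xi\|_1$ is the $L^1$ distance from the joint density to $pfg$. The separation rate $\delta_n$ is the infimum of those $\delta$ for which some test of $\xi=0$ against $\|\xi\|_1\ge\delta$, possibly randomized, has maximal type I and type II error probabilities with sum at most $1/2$. Define
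$$k_1=\frac1{2m+1},\quad k_2=\frac1{2+\kappa},\quad k_3=\frac{2+(D-\kappa)k_2}{4m+2+D},\quad k_4=\frac2{4m+\kappa+\max(2,\kappa)}.$$

**Theorem 1.** *Assume* A1–A3. *Then $\delta_n=n^{-\rho+o(1)}$, where*
$$\rho=\min\Big\{\frac4{4+\kappa},\ \ mk_1,\ \ m\max(k_2,k_3,k_4)\Big\}.$$
*If $\rho<m\max(k_2,k_3,k_4)$, then $\delta_n\asymp n^{-\rho}$. The exponent $\rho$ equals its value $m/(2m+1)$ for known margins if and only if*
$$d/s\le\min(2m-1,\ 4+4/m).\tag{1}$$

**Proof:** We have $k_4<k_1$, and $k_3$ lies between $k_2$ and $2/(4m+2+\kappa)$, which is less than $k_1$. Hence $\max(k_2,k_3,k_4)\ge k_1$ if and only if $k_2\ge k_1$, and likewise with strict inequalities. This gives (1). The rates follow from Theorems 2, 3 and 4 below. In Theorem 2 take $k=k_1$ if $k_1<k_2$, and otherwise let $k$ increase to $\max(k_2,k_3,k_4)$. $\Box$

For $d=s=1$ the exponent is $2m/(4m+3)$ up to $m=3/4$, then $m/3$ up to $m=1$, and $m/(2m+1)$ thereafter. Table 1 gives an example with all five regimes.

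| Range of $m$ | $\rho$ | Regime |
|---|---|---|
| $0<m\le3/10$ | $m/(2m+5)$ | search over the margins |
| $3/10\le m\le7/4$ | $29m/(28m+154)$ | comparison of neighbours |
| $7/4\le m\le3$ | $m/7$ | limited by the accuracy of the ranks |
| $3\le m\le4$ | $m/(2m+1)$ | no loss |
| $m\ge4$ | $4/9$ | margins imitate dependence |

*Table 1: The separation exponent for $d=20$ and $s=4$.*

Condition (1) neither implies nor is implied by the condition $d/s\le4$ for root-$n$ estimation of an expected conditional covariance. It always fails when $m\le1/2$, while for suitable $m$ it allows $d/s$ to be as large as $(3+\sqrt{57})/2\approx5.27$.

### 2.2 The transform with estimated margins

Below, $C$ denotes a constant which depends neither on $n$ nor on the distribution, and $o(1)$ terms are uniform over the model. We may suppose that there are two samples of size $n$. The first is used to estimate the margins and the second to test.

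Let $e_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|e_j|\le Cj^{1/2}$ and $|e_j'|\le Cj^{5/2}$ for $j\ge1$. By Jackson's theorem, a function with $J$ bounded derivatives is within $Cj^{-J}$ of a polynomial of degree less than $j$. Its $j$th Legendre coefficient is therefore $O(j^{-J})$. Put
$$\varepsilon_n=(\log n/n)^{k_2}.$$

**Lemma 1.** *For $0<\varepsilon<1$, the class $\mathcal F$ has an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-\kappa})$ elements. There is an estimator $\hat f\in\mathcal F$ such that $\|\hat f-f\|_\infty\le C\varepsilon_n$ with probability $1-o(1)$.*

**Proof:** Write $f(y|x)=1+\sum_{j\ge1}f_j(x)e_j(y)$. Applying the coefficient bound to the $x$-derivatives of $f$ and to their differences gives $\|f_j\|_{C^s}\le Cj^{-J}$. A $C^s$ ball of radius $R$ has $\varepsilon$-entropy at most $C(R/\varepsilon)^\kappa$ (Kolmogorov & Tikhomirov, 1959). Cover the $f_j$ to within $\varepsilon j^{-2}/C$ and add the entropies. Since $(J-2)\kappa>1$, this proves the first claim.

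For $j\le\varepsilon_n^{-\kappa/4}$, estimate $f_j$ by least squares regression of $e_j(Y)$ on polynomials of degree less than $s$, separately on cubes of volume $\asymp j^4\varepsilon_n^\kappa$. Each cube has an expected count of order $j^4\varepsilon_n^{-2}\log n$. By A1 and Bernstein's inequality, the following hold simultaneously with probability $1-o(1)$: the rescaled Gram matrices have bounded inverses, the biases are at most $C\varepsilon_nj^{4/\kappa-J}$, and the stochastic errors are at most $C\varepsilon_nj^{-2}$.

Multiplying by $\|e_j\|_\infty$ and summing gives $C\varepsilon_n$. The omitted terms contribute at most $C\varepsilon_n^{\kappa(J-3/2)/4}\le C\varepsilon_n$. Finally, replace the estimate by the nearest element of an $\varepsilon_n$-net in $\mathcal F$. $\Box$

We now condition on a first sample for which this bound holds for both $\hat f$ and $\hat g$. The estimated ranks are $(\hat U,\hat V)=T_X(U,V)$, where
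$$T_x(u,v)=\big(\hat F(F^{-1}(u|x)|x),\ \hat G(G^{-1}(v|x)|x)\big).$$
We have $\|T_x-\mathrm{id}\|_\infty\le C\varepsilon_n$ and
$$\|T_x-T_{x'}\|_\infty\le\begin{cases}C|x-x'|^s,&s\le1,\\ C\varepsilon_n^{1-1/s}|x-x'|,&s>1.\end{cases}\tag{2}$$
To see (2), write the first coordinate as $u+(\hat F-F)(F^{-1}(u|x)|x)$. The quantile is Hölder in $x$ with exponent $\min(s,1)$. The difference $\hat F-F$ and its $y$-derivative are $O(\varepsilon_n)$, and $\hat F-F$ has bounded $C^s$ norm in $x$. For $s>1$, interpolation therefore bounds its $x$-gradient by $C\varepsilon_n^{1-1/s}$.

Given $X=x$, the pair $(\hat U,\hat V)$ has the bounded density $q_x+\xi_x$, where $q_x$ and $\xi_x$ are the images under $T_x$ of the density $1$ and the signed density $\xi$. Thus, for bounded $w$,
$$\int w\,\xi_x=\int(w\circ T_x)\,\xi,\qquad\|\xi_x\|_1=\|\xi\|_1.\tag{3}$$
The function $\xi_x$ has zero margins, and $\|\xi_x\|_{C^m}\le C$. The function $q_x$ is the product of $(f/\hat f)(\hat F^{-1}(u|x)|x)$ and a similar factor in $v$. By the chain rule each factor has $J$ bounded derivatives in its argument, and those of order up to $J'=J-\lceil s\rceil$ have bounded $C^s$ norm in $x$.

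Let $K_0=\lceil n^{1/J}\rceil$, and let $P_0$ be the orthogonal projection onto polynomials of degree less than $K_0$ in each of $u$ and $v$. By Jackson's theorem and (3), for $j,l<K_0$,
$$\|q_x-P_0q_x\|_2\le C/n,\qquad\Big|\int(\xi_x-\xi)\,e_j\otimes e_l\Big|\le CK_0^3\varepsilon_n\|\xi\|_1.\tag{4}$$
Since $K_0^4\varepsilon_n\to0$, it follows that
$$\|P_0(\xi_x-\xi)\|_2=o(1)\|\xi\|_1.\tag{5}$$
By (4), the spurious dependence created by estimation is essentially confined to the range of $P_0$. On that range we use estimators of the kind introduced by Robins et al. (2008).

**Lemma 2.** *There is an estimator $\hat\xi_0$ such that, for large $n$, with probability at least $0.9$,*
$$\|\hat\xi_0-P_0\xi\|_2\le C\big(K_0n^{-1/2}+n^{-4/(4+\kappa)}\big)+o(1)\|\xi\|_1.$$

**Proof:** The coefficients of $\xi$ with $j=0$ or $l=0$ vanish. Fix $1\le j,l<K_0$, and put $A_i=e_j(\hat U_i)$ and $B_i=e_l(\hat V_i)$. Their conditional covariance given $X_i=x$ is $\int\xi_x\,e_j\otimes e_l$. The conditional expectations of $A_i^2$, $B_i^2$ and $A_i^2B_i^2$ are bounded. The conditional means $a(x)$ and $b(x)$ have $C^s$ norms at most $Cj^{-J'}$ and $Cl^{-J'}$.

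Consider piecewise polynomials of degree less than $s$ on a grid of
$$N\asymp\max\{n,\ n^{2\kappa/(4+\kappa)}(jl)^{-2}\}$$
cubes. They approximate $a$ and $b$ uniformly to within $Cj^{-J'}N^{-1/\kappa}$ and $Cl^{-J'}N^{-1/\kappa}$. Because $J'\ge1+4/\kappa$,
$$\sum_{j,l}\Big\{(jl)^{-2J'}N^{-4/\kappa}+\frac N{n^2}\Big\}\le C\Big(\frac{K_0^2}n+n^{-8/(4+\kappa)}\Big).\tag{6}$$
By (4), (6) and Markov's inequality, it suffices to estimate some weighted average of the conditional covariances with bias $O((jl)^{-J'}N^{-2/\kappa})$ and variance $O(N/n^2)$.

If $p=1$, let $H(x,x')$ be the kernel of the orthogonal projection onto the piecewise polynomials, and use
$$\frac1n\sum_iA_iB_i-\frac1{n(n-1)}\sum_{i\ne i'}A_iH(X_i,X_{i'})B_{i'}.$$
Its bias is $\int(a-Ha)(b-Hb)$. Its variance is $O(1/n+N/n^2)$, since $\iint H^2\le CN$.

Otherwise $s\le1$ or $\kappa\le4$. Let $M$ be the $n\times n$ residual projection matrix for regression on the piecewise polynomials, and use $A^\top MB/\operatorname{tr}M$. Given the $X_i$, this estimates the average with weights $M_{ii}/\operatorname{tr}M$. The bias is $a^\top Mb/\operatorname{tr}M$, with $a$ and $b$ evaluated at the $X_i$. The cubes on which $M$ is nonzero contain at most $C\operatorname{tr}M$ points. Hence the bias is of the required order, and the variance is at most
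$$C(|Ma|^2+|Mb|^2+\operatorname{tr}M)/(\operatorname{tr}M)^2\le C/\operatorname{tr}M.$$

If $\kappa\le4$, then $N\asymp n$, and we choose the constant so that $\operatorname{tr}M\ge n/2$. If $s\le1$, then $\operatorname{tr}M$ is $n$ minus the number of occupied cubes. Its mean is at least $n^2/(CN)$, and by the Efron–Stein inequality its variance is at most twice its mean. By Chebyshev's inequality and (6), with probability $1-o(1)$ it exceeds half its mean for all $j,l$. $\Box$

Let $\Pi_K$ be the orthogonal projection onto functions which are polynomials of degree at most $m$ on each square of the $K\times K$ grid. If $\zeta$ has bounded $C^m$ norm, then $\|\zeta-\Pi_K\zeta\|_\infty\le CK^{-m}$. The next lemma will show that displacements much smaller than $1/K$ do no harm.

**Lemma 3.** *There is a constant $c_0>0$ with the following property. If $\zeta$ has bounded $C^m$ norm and $K^m\|\zeta\|_1$ exceeds a sufficiently large constant, then $\int w\zeta\ge c_0\|\zeta\|_1$ for some $w$ with $|w|\le1$ and Lipschitz constant at most $CK$.*

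**Proof:** On each square let $P=\Pi_K\zeta$ and put $w=bP/\sup|P|$, where $b$ is a rescaled copy of $u(1-u)v(1-v)$. Put $w=0$ if $P=0$. Then $w$ vanishes on the grid lines. By equivalence of norms on polynomials, it is $CK$-Lipschitz and $\int wP\ge2c_0\int|P|$. Hence $\int w\zeta\ge2c_0\|\zeta\|_1-CK^{-m}$. $\Box$

### 2.3 Three tests

We need the following theorem of Diakonikolas et al. (2018). Let $\pi$ be a given distribution on $N$ symbols, and let $t\ge1$. If
$$n\delta^2\ge C(\sqrt{Nt}+t),\tag{7}$$
then there is a test of $\pi$ against all distributions at $L^1$ distance at least $\delta$, based on $n$ observations, with both error probabilities at most $e^{-t}$.

**Theorem 2.** *Assume* A1–A3. *Let $0<k\le k_1$, $k\ne k_2$ and $k<\max(k_2,k_3,k_4)$. Then $\delta_n=O(n^{-mk}+n^{-4/(4+\kappa)})$.*

**Proof:** Put $K=\lceil n^k\rceil$ and $\delta=C_*(K^{-m}+n^{-4/(4+\kappa)})$, with $C_*$ large. Let $\eta>0$ be a small constant.

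*The pooled and the local test ($k<k_2$ or $k_2<k<k_3$).* Partition $[0,1]^d$ into cubes $Q$ of side $\ell$, on each of which $T_x$ varies by at most $\eta/K$. If $k<k_2$ we can take $\ell=1$. If $k>k_2$, then by (2) we can take
$$\ell^{-d}\le CK^D\varepsilon_n^{D-\kappa}.$$

Let $(\phi_j)$ be an orthonormal basis of the range of $\Pi_K$. Let $\Xi_i$ be the vector with entries
$$\ell^{-d/2}\,1\{X_i\in Q\}\,(\phi_j-P_0\phi_j)(\hat U_i,\hat V_i),$$
indexed by $Q$ and $j$, and put
$$\hat S=\frac1{n(n-1)}\sum_{i\ne i'}\Xi_i^\top\Xi_{i'}.$$
The vector $\Xi_i$ has dimension at most $CK^2\ell^{-d}$. Its second moment matrix has bounded operator norm, because $(X,\hat U,\hat V)$ has a bounded density. Hence
$$\operatorname{var}\hat S\le C\big(E\hat S/n+K^2\ell^{-d}/n^2\big).\tag{8}$$
Writing $\bar q_Q$ and $\bar\xi_Q$ for conditional averages given $X\in Q$, we also have
$$E\hat S=\sum_Q\ell^{-d}P(X\in Q)^2\|\mu_Q\|_2^2,\qquad\mu_Q=\Pi_K(I-P_0)(\bar q_Q+\bar\xi_Q).$$

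We reject if $\|\hat\xi_0\|_2>c_0\delta/16$ or $\hat S>c_0^2\delta^2/(32L)$. Note that $K_0n^{-1/2}=o(\delta)$, since $J>4m+2$. By Lemma 2, the first criterion errs with probability at most $0.1$ under the null hypothesis. The same holds under any alternative with $\|P_0\xi\|_2\ge c_0\|\xi\|_1/8$.

Under the null hypothesis, (4) gives $E\hat S=O(n^{-2})$. Now take an alternative with $\|P_0\xi\|_2<c_0\|\xi\|_1/8$. Apply Lemma 3 to $\xi_{x_0}$ for one point $x_0\in Q$. By (3), for every $x\in Q$,
$$\int w\xi_x\ge(c_0-C\eta)\|\xi\|_1\ge c_0\|\xi\|_1/2.$$
Thus $\|\bar\xi_Q\|_2\ge c_0\|\xi\|_1/2$. By (4) and (5),
$$\|\mu_Q\|_2\ge\|\bar\xi_Q\|_2-CK^{-m}-\|P_0\bar\xi_Q\|_2-C/n\ge c_0\delta/4,$$
so that $E\hat S\ge c_0^2\delta^2/(16L)$. In both cases, (8) bounds the error probability of the second criterion by
$$\frac C{n\delta^2}+\frac{CK^{4m+2}\ell^{-d}}{C_*^4\,n^2}.$$
If $\ell=1$, this is at most $0.1$ for large $C_*$, because $k\le k_1$. If $k_2<k<k_3$, it tends to zero by the definition of $k_3$.

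*The search over margins ($k_2<k<k_4$).* Let $\alpha=(f^\circ,g^\circ)$ range over pairs from an $(\eta/K)$-net of $\mathcal F$. There are at most $\exp(CK^\kappa)$ pairs. For each pair, replace an observation by the square of the $\lceil K/\eta\rceil\times\lceil K/\eta\rceil$ grid which contains $(F^\circ(Y|X),G^\circ(Z|X))$.

Let $\pi_\alpha$ be the distribution of this square under $pfg$. Let $\hat\pi_\alpha$ be its distribution when $X$ is drawn from the covariates of the first sample and $(Y,Z)$ is drawn from $\hat f\hat g$. Given $X=x$, all squares have probability $\asymp K^{-2}$ under both $fg$ and $\hat f\hat g$.

Replacing $\hat f\hat g$ by $fg$ changes these probabilities by a factor $1+O(\varepsilon_n)$. After this replacement, $K\hat\pi_\alpha$ is an average of $n$ independent vectors of bounded Euclidean norm, with mean $K\pi_\alpha$. Apply McDiarmid's inequality and a union bound, and use $n\varepsilon_n^2=o(K^\kappa)$. With probability $1-o(1)$ over the first sample, we obtain
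$$\max_\alpha\chi^2(\pi_\alpha\,\|\,\hat\pi_\alpha)\le CK^\kappa/n.\tag{9}$$

On the second sample, test each $\hat\pi_\alpha$ at distance $c_0\delta/4$, with $t=C'K^\kappa$. Reject if any of these tests rejects. Condition (7) holds for large $n$, since $k<k_4$ means that $K^{1+\kappa/2}+K^\kappa=o(nK^{-2m})$.

Under the null hypothesis, (9) and the Cauchy–Schwarz inequality bound each rejection probability by
$$e^{-t/2}(1+CK^\kappa/n)^{n/2}.$$
For large $C'$ the sum over $\alpha$ tends to zero.

Under an alternative, choose $\alpha$ within $\eta/K$ of $(f,g)$, and apply Lemma 3 to $\xi$. The value of $w$ at the centre of the observed square differs from $w(U,V)$ by at most $C\eta$. Hence the true distribution of the square is at $L^1$ distance at least $(c_0-C\eta)\|\xi\|_1\ge c_0\delta/2$ from $\pi_\alpha$. By (9), $\|\pi_\alpha-\hat\pi_\alpha\|_1=o(\delta)$. The test for this $\alpha$ therefore rejects with probability $1-o(1)$. $\Box$

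## 3 The unavoidable loss of power

Throughout this section $X$ is uniform. We use the second moment method. If $p_\theta$ is a random density and $\theta'$ is an independent copy of $\theta$, then
$$1+\chi^2\big(Ep_\theta^{\otimes n}\,\|\,p_0^{\otimes n}\big)\le E\exp\Big\{n\int\frac{(p_\theta-p_0)(p_{\theta'}-p_0)}{p_0}\Big\}.\tag{10}$$

### 3.1 Sampling error and imitated dependence

Let $\psi_1$ be the $\nu$th derivative of a smooth function with compact support in $(0,1)$, where $\nu\ge1$, normalized so that $\int\psi_1^2=1$. Put $\psi=\psi_1\otimes\psi_1$. For $K$ divisible by 3 and signs $\sigma_z$, define
$$\xi(w)=\delta\sum_{z\in\{K/3,\dots,2K/3-1\}^2}\sigma_z\psi(Kw-z),\qquad\delta=\gamma K^{-m}.\tag{11}$$
For a small constant $\gamma>0$, the function $1+\xi$ satisfies A3, and $\|\xi\|_1\asymp K^{-m}$.

**Theorem 3.** *Under* A1–A3, *$\delta_n\ge C^{-1}\max\{n^{-mk_1},\,n^{-4/(4+\kappa)}\}$.*

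**Proof:** Take uniform margins, independent random signs in (11), and $K\asymp n^{k_1}$. The right side of (10) is at most $\exp\{n^2\delta^4/(2K^2)\}$, which is close to 1 for small $\gamma$. This gives the first bound.

For the second, let $1/h$ be an integer of order $n^{2/(4s+d)}$. Choose a smooth $\beta$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\beta(x-j)^2=1$. With independent signs $\sigma_j$, put
$$\theta(x)=\gamma h^s\sum_j\sigma_j\beta(x/h-j),\qquad p_\theta=\{1+\theta(x)(2y-1)\}\{1+\theta(x)(2z-1)\}.$$
Each $p_\theta$ belongs to the null hypothesis. Their mean $p_0=1+\gamma^2h^{2s}(2y-1)(2z-1)$ is an alternative at distance $\asymp n^{-4/(4+\kappa)}$.

Split the integral in (10) over the cubes of side $h$. The terms have mean zero and are bounded by $C\gamma^2h^{2s+d}$. They fall into $2^d$ classes of independent variables. By Hölder's and Hoeffding's inequalities, (10) is at most $\exp(C\gamma^4n^2h^{4s+d})$, which is again close to 1. $\Box$

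### 3.2 Misaligned conditional ranks

**Theorem 4.** *Assume* A1–A3, *and let $k>\max(k_2,k_3,k_4)$. There is a constant $C$ such that, at separation $n^{-mk}/C$, the sum of the maximal error probabilities of every test is at least $1-o(1)$.*

**Proof:** Put $K=3\lceil n^k\rceil$, and let $\eta>0$ be sufficiently small. Constants may depend on $\eta$, except that the constants in exponents $O(\eta)$ depend only on $s$ and $d$.

*Step 1: random margins.* Since $k>k_2$, we can choose a fixed $N$ and powers of two $h_0<\dots<h_N$ with
$$h_0\asymp n^\eta K^{-1/s},\qquad h_N\asymp n^{-\eta-k_2/s},\qquad h_{t+1}\le Cn^\eta h_t.$$
Let $\beta$ be smooth, equal to 1 on $[0,1]^d$, and supported in $(-1,2)^d$. To each dyadic cube $Q\subset[0,1]^d$ of side $h_t$, with lower corner $x_Q$, attach the $d+1$ functions
$$b_{Q,0}(x)=\gamma h_t^s\,\beta\Big(\frac{x-x_Q}{h_t}\Big),\qquad b_{Q,i}(x)=b_{Q,0}(x)\,\frac{(x-x_Q)_i}{h_t}\quad(1\le i\le d).$$

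Divide these functions into $(N+1)(d+1)3^d$ groups, each consisting of functions with disjoint supports. To each group assign a smooth function $\chi$ which vanishes at 0 and 1 and equals 1 on $[1/4,3/4]$. Choose them so that the derivatives belonging to different groups have disjoint supports. Write $\chi_b$ for the function assigned to the group of $b$, and set
$$F(y|x)=y+\sum_b\tau_b\,b(x)\chi_b(y).$$
Here the $\tau_b$ are independent, with a fixed infinitely differentiable density supported in $[-1,1]$. Let $G$ be an independent copy of $F$. For small $\gamma$, A2 holds.

At any point at most one of the functions $b\chi_b'$ is nonzero, so
$$f(y|x)=\prod_b\{1+\tau_bb(x)\chi_b'(y)\}.\tag{12}$$
For $w=(y,z)$ in the square $I=[1/4,3/4]^2$, we have $f=g=1$ and $(F,G)=w+a(x)$. The first coordinate of the shift $a$ is $\sum_b\tau_bb$, the second is its analogue for $G$, and $|a|\le Ch_N^s$.

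We use these margins under both hypotheses. Under the alternative we draw $\xi$ independently from (11), with $\nu\ge\max\{d,2/(\eta s)\}$. The signs are uniformly distributed, conditionally on
$$\sup_\omega\Big|\sum_z\sigma_ze^{i\omega\cdot z}\Big|^2\le CK^2\log K.\tag{13}$$
By the Salem–Zygmund inequality, (13) has probability at least $1/2$ for a suitable $C$ (Kahane, 1985, Chapter 6). Since $\xi$ is supported in $[1/3,2/3]^2$, the density under the alternative is $fg+\xi(w+a(x))$ for large $n$.

*Step 2: what the data reveal about the margins.* Let $O$ consist of the observations with $(Y_i,Z_i)\notin I$, together with their indices. The joint law of $O$ and the margins is the same under both hypotheses, and they are independent of $\xi$.

By (12), the coefficients are independent given $O$. The likelihood for $\tau_b$ is $\prod_i(1+\tau_bv_i)$, where $v_i=b(X_i)\chi_b'(Y_i)$ is zero for observations in $I$. Given the coefficients,
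$$n|Ev_i|+nEv_i^2\le Cnh_N^{2s+d}\le Cn^{-\eta(2s+d)},\qquad|v_i|\le Ch_N^s.$$
There are polynomially many coefficients. By Bernstein's inequality, with probability $1-o(1)$ we have $|\sum_iv_i|\le1$ and $\sum_iv_i^2\le1$ for all of them, including those of $G$.

Fix such an $O$. Each log likelihood is then analytic and bounded by a constant on the complex disc $|\tau|\le2$. By Cauchy's estimates, the posterior densities and their derivatives of any fixed order are uniformly bounded.

Under the null hypothesis, the remaining $n'\le n$ observations are uniform on $[0,1]^d\times I$. Under the alternative they have relative density $1+\xi(w+a(x))$. Let $(a,\xi)$ and $(a',\xi')$ be independent draws given $O$, and put $\Delta=a-a'$. By (10), it suffices to prove that $Ee^S\le1+o(1)$, uniformly over the $O$ just described, where
$$S=4n'\int R(\Delta(x))\,dx,\qquad R(v)=\int\xi(w+v)\xi'(w)\,dw.$$

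With $\Psi(v)=\int\psi(w+v)\psi(w)\,dw$, which is supported in $(-1,1)^2$, we have
$$R(v)=\delta^2\sum_{j\in\mathbb Z^2}r_j\Psi(Kv-j),\qquad r_j=K^{-2}\sum_z\sigma_{z+j}\sigma'_z.\tag{14}$$
Here signs outside the range in (11) are zero. Put $r_*=\max_j|r_j|$, so that $r_*\le1$ and $|R|\le C\delta^2r_*$. We shall use
$$\sum_jr_j^2\le C\log K,\qquad E\exp(\lambda K^2r_*^2)\le(6K^2)^{4\lambda}\quad(0\le\lambda\le1/4).\tag{15}$$
The first bound follows from (13) and Parseval's identity. For the second, independent signs give $E\exp(K^2r_j^2/4)\le\sqrt2$. Conditioning on (13) costs a factor of at most 4, and there are at most $K^2$ relevant values of $j$. This proves the case $\lambda=1/4$, and Jensen's inequality gives the rest.

*Step 3: cancellation at the finest scale.* From now on $Q$ denotes a cube of side $h_0$. Write $S=\sum_QS_Q$, where $S_Q$ is the contribution of $x\in Q$, and let $W=\sum_QS_Q^2$. Then
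$$|S_Q|\le Cn\delta^2h_0^dr_*.\tag{16}$$

Condition on the signs and on the coefficients at scales $h_1,\dots,h_N$. The $S_Q$ then fall into $3^d$ classes of independent variables. On $Q$, the coefficient $\tau$ of $b_{Q,0}$ in $F$ adds the constant $\gamma h_0^s\tau$ to the first coordinate of $\Delta$. Also, $\Psi$ is the $\nu$th derivative in that coordinate of a smooth compactly supported function. Integrating by parts $\nu$ times against the posterior density of $\tau$, we find that the absolute conditional means of the $S_Q$ have sum at most
$$Cn\delta^2(Kh_0^s)^{-\nu}\le C/n.$$

For independent variables, symmetrization and $\cosh u\le e^{u^2/2}$ give
$$E\exp\Big\{\lambda\sum(S_Q-ES_Q)\Big\}\le E\exp\Big(2\lambda^2\sum S_Q^2\Big).$$
Hölder's inequality over the $3^d$ classes therefore yields
$$Ee^S\le e^{C/n}Ee^{C_0W},\qquad C_0=2\cdot9^d.\tag{17}$$

Suppose that $s\le1$ or $\kappa\le2$. Then $k_3$ or $k_4$, respectively, equals $2/(4m+2+\kappa)$. By (16),
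$$W\le Cn^{2+\eta d}K^{-4m-2-\kappa}\cdot K^2r_*^2.$$
For small $\eta$, the factor multiplying $K^2r_*^2$ decreases as a power of $n$. So (15) and (17) finish the proof in this case. In the remaining steps we assume $s>1$ and $\kappa>2$.

*Step 4: the effect of random slopes.* Let $Q_t$ be the dyadic cube of side $h_t$ containing $Q$. Let $E_{Q_t}$ denote expectation over the $2(d+1)$ coefficients of $a$ attached to $Q_t$, with everything else fixed. We claim that
$$E_{Q_t}S_Q^2\le Cn^2\delta^4h_0^d\,(Kh_t^{s-1})^{-d}(Kh_t^s)^{-2}\sum_{|j|\le CKh_N^s}r_j^2.\tag{18}$$

Since $|\Delta|\le Ch_N^s$, we may restrict the sum (14) to $|j|\le CKh_N^s$. Call the result $R_1$. On $Q$ we have
$$\Delta(x)=\Delta_0(x)+\alpha+\Lambda(x-x_{Q_t}),$$
where $\Delta_0$ is fixed. The vector $\alpha\in\mathbb R^2$ has density at most $Ch_t^{-2s}$. The $2\times d$ matrix $\Lambda$ is independent of $\alpha$ and has independent entries, with densities at most $Ch_t^{1-s}$. Plancherel's identity in $\alpha$ gives
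$$E_{Q_t}S_Q^2\le Cn^2h_t^{-2s}\int|\widehat{R_1}(\omega)|^2\;E_\Lambda\Big|\int_Qe^{i\omega\cdot\Delta_0(x)+i(\Lambda^\top\omega)\cdot x}dx\Big|^2d\omega.$$

The vector $\Lambda^\top\omega$ has density at most $C(|\omega|h_t^{s-1})^{-d}$. By Plancherel's identity in $\mathbb R^d$, the inner expectation is at most $Ch_0^d(|\omega|h_t^{s-1})^{-d}$. Finally,
$$\int\frac{|\widehat{R_1}(\omega)|^2}{|\omega|^d}\,d\omega=\frac{\delta^4}{K^{d+2}}\int\frac{|\widehat\Psi(\omega)|^2}{|\omega|^d}\Big|\sum_jr_je^{-ij\cdot\omega}\Big|^2d\omega\le\frac{C\delta^4}{K^{d+2}}\sum_jr_j^2,$$
with both sums over the restricted range. The last inequality holds because $|\widehat\Psi(\omega)|^2|\omega|^{-d}$ is bounded, as $\nu\ge d$, and decreases rapidly. This proves (18).

*Step 5: moments of $W$.* Fix the signs and an integer $q\ge1$. Expand
$$EW^q=\sum_{Q^1,\dots,Q^{q-1}}\ \sum_QE\big[S_{Q^1}^2\cdots S_{Q^{q-1}}^2S_Q^2\big].$$
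Given $Q^1,\dots,Q^{q-1}$, call $Q$ *isolated at level $t$* if none of them lies in $Q_t$ or in an adjacent cube of the same size. In that case the first $q-1$ factors do not involve the coefficients attached to $Q_t$, and (18) can be applied to the last factor. Every $Q$ is of one of the following three kinds.

1. It is isolated at level $N$. Bound the sum in (18) by $C(Kh_N^s)^2r_*^2$. Added over these cubes, the bounds for the last factor are at most
$$A=Cn^2\delta^4(Kh_N^{s-1})^{-d}r_*^2.$$

2. It is isolated at some level $t<N$ but not at level $t+1$. For given $t$, these cubes have total volume at most $3^dqh_{t+1}^d$. By (15) and (18), their bounds add up to at most
$$Cq\,n^{2+\eta d}\delta^4\,\Gamma(h_t)\log K,\qquad\Gamma(h)=h^d(Kh^{s-1})^{-d}(Kh^s)^{-2}.$$

3. It is not isolated at level 0. There are at most $3^dq$ such cubes. By (16), their bounds add up to at most $Cqn^2\delta^4h_0^{2d}$.

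Consequently $EW^q\le(A+qB)EW^{q-1}$, and so $EW^q\le(A+qB)^q$, where
$$B=Cn^{2+\eta d}\delta^4\Big\{h_0^{2d}+\max_t\Gamma(h_t)\Big\}\log K.$$

It remains to bound $A$ and $B$. Here $D=d$ and $\kappa>2$, so the conditions $k>k_3$ and $k>k_4$ say that
$$\lambda_3=n^{2+(d-\kappa)k_2}K^{-4m-2-d}\qquad\text{and}\qquad\lambda_4=n^2K^{-4m-2\kappa}$$
decrease as powers of $n$. Substitution gives $A\le Cn^{O(\eta)}\lambda_3K^2r_*^2$.

The function $\Gamma$ is a multiple of a power of $h$, so its maximum is attained at $h_0$ or $h_N$. Both $\Gamma(h_0)$ and $h_0^{2d}$ are of order $n^{O(\eta)}K^{-2\kappa}$. Since $d>2s$,
$$\Gamma(h_N)=h_N^{d-2s}K^{-2}(Kh_N^{s-1})^{-d}\le K^{-2}(Kh_N^{s-1})^{-d}.$$
Thus $B\le Cn^{O(\eta)}(\lambda_3+\lambda_4)$, which tends to zero for small $\eta$.

Using $(A+qB)^q\le(2A)^q+(2qB)^q$ and $q^q\le e^qq!$, we obtain, given the signs,
$$Ee^{C_0W}\le e^{2C_0A}+\sum_{q\ge1}(2eC_0B)^q=e^{2C_0A}+o(1).$$
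By (15), the expectation of the right side over the signs is $1+o(1)$. Together with (17), this completes the proof. $\Box$

## 4 Remarks

Theorem 1 shows when the two-stage approach of transforming and then pooling attains the optimal exponent. If $4m\ge2+\kappa$, then $k_2\ge\max(k_3,k_4)$. In that case a quadratic test of independence on the estimated ranks suffices, once its low frequencies are corrected as in Lemma 2. For rougher copulas our tests make further use of the covariate. Theorem 4 holds with $X$ uniform and with the same distribution of the margins under both hypotheses. The loss it describes therefore cannot be removed by any bias correction.

Several questions remain. Firstly, in the three regimes governed by Theorem 4 we have found the exponent, but not the factor $n^{o(1)}$.

Secondly, the uniformity of $X$ for $1<s<d/4$ is used only in Lemma 2. By rejection sampling it can be replaced by knowledge of $p$. If $p$ is unknown and rough, the results of Aronow and Lopatto (2026) on variance estimation suggest that the term $4/(4+\kappa)$ changes in this range. We have also not treated margins which are rough in the response, or which have unequal smoothness.

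Finally, the search over margins takes exponential time. The theorem leaves open whether the exponent $mk_4$ can be attained in polynomial time when $k_4>\max(k_2,k_3)$.
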